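# Symmetry of the errors and unbiasedness of the two-stage generalized least squares estimator in the growth curve model

Claude

*Autonomous unpublished manuscript*

Consider the growth curve model $Y=X\Theta Z'+\mathcal E$, where $X$ is $n\times m$, $Z$ is $p\times q$, $d=p-q\ge1$ and $n\ge m+p$. The rows of $\mathcal E$ are independent copies of a vector $\varepsilon$ with a density, mean zero and unknown positive definite covariance. If $\varepsilon$ is symmetric about the origin, the two-stage generalized least squares estimator is known to be unbiased whenever its mean exists. We prove the converse: if $\mathrm E(\|\varepsilon\|^d+\|\varepsilon\|^{-d})<\infty$ and the estimator is unbiased for almost every $(X,Z)$ at a single sample size, then $\varepsilon$ is symmetric. Without this moment condition, infinitely many sample sizes suffice. For one given $Z$ with $d\le2$, and for $m\ge d$, we find all error laws for which the estimator is unbiased for almost every $X$ at infinitely many sample sizes: a certain regression function must average to zero over a group of linear symmetries. For every $d\ge3$ we construct a law that violates this criterion and yet makes the estimator exactly unbiased for every $X$.

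## 1. Introduction

We work with the growth curve model of Potthoff and Roy [16],
$$Y=X\Theta Z'+\mathcal E. \tag{1}$$
Here $X$ and $Z$ are known $n\times m$ and $p\times q$ matrices of full column rank, and $\Theta$ is unknown. Throughout, $d=p-q\ge1$ and $n\ge m+p$. The rows $\varepsilon_1',\dots,\varepsilon_n'$ of $\mathcal E$ are independent copies of $\varepsilon'$, where $\varepsilon$ has a density, mean zero and an unknown positive definite covariance $\Sigma$.

Hu and Yan [5] proved that the two-stage generalized least squares estimator $\hat\Theta$, defined in (2) below, is consistent and asymptotically normal. These results place no restriction on the shape of the error law. Their finite sample result, Lemma 2.1 of [5], states that $\hat\Theta$ is unbiased, and it assumes that the errors are symmetric about the origin. We ask how far this assumption can be relaxed.

Two reasons for unbiasedness appear in the literature. The first is a change of sign, used by Kakwani [8] for seemingly unrelated regressions and extended by Kackar and Harville [7] and Andrews [3]. The second comes from viewing $\hat\Theta$ as a covariance-adjusted estimator, as in Khatri [9] and Rao [17]. Such an estimator is unbiased if the regression on the adjusting variables is linear; see Nelson [13] in the setting of control variates. In the other direction, Altonji and Segal [2] and Newey and Smith [14] relate the bias of estimators with estimated weights to higher moments of the errors. Expansions in moments cannot yield a converse, because an asymmetric law can have all its odd moments equal to zero. Lei and Wooldridge [10] and Pötscher and Preinerstorfer [15] describe the estimators that are unbiased over a prescribed class of laws. We know of no earlier description of the laws under which $\hat\Theta$ is unbiased.

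We obtain three results.

1. If unbiasedness is required for almost all $X$ and $Z$, symmetry cannot be relaxed at all. One sample size, even $n=m+p$, forces symmetry when $\mathrm E(\|\varepsilon\|^d+\|\varepsilon\|^{-d})<\infty$ (Theorem 3.1). Infinitely many sample sizes force it with no extra condition (Theorem 3.2).
2. If $Z$ is given, symmetry can be relaxed to condition (5) below, which contains both classical reasons. When $d\le2$ and $m\ge d$, this condition is necessary for unbiasedness for almost all $X$ at infinitely many sample sizes (Theorem 4.1).
3. The restriction $d\le2$ is sharp. For every $d\ge3$ there is a smooth positive density that violates (5) and makes $\hat\Theta$ exactly unbiased for the given $Z$ and every $X$ (Theorem 4.3).

Section 2 contains the notation and the main tool, which converts unbiasedness for almost all $X$ into a conditional moment identity. Section 3 proves the necessity of symmetry. Section 4 treats a given $Z$.

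## 2. Preliminaries

We write $\mathscr C(A)$ for the column space of $A$, $P_A$ for the orthogonal projection onto it, and $M_A=I-P_A$. The norm $\|\cdot\|$ is Euclidean, also for matrices. Integrals over spheres, compact groups and sets of subspaces are taken with respect to the invariant probability measure. For design matrices, "almost every" refers to Lebesgue measure.

Let $\hat\Sigma=Y'M_XY/(n-m)$. The two-stage estimator is
$$\hat\Theta=(X'X)^{-1}X'Y\hat\Sigma^{-1}Z(Z'\hat\Sigma^{-1}Z)^{-1}. \tag{2}$$
We call it *unbiased* if $\mathrm E\|\hat\Theta\|<\infty$ and $\mathrm E\hat\Theta=\Theta$.

Choose a $p\times d$ matrix $Q$ with $Q'Z=0$ and $Q'\Sigma Q=I_d$. Put $B_0=\Sigma^{-1}Z(Z'\Sigma^{-1}Z)^{-1}$ and
$$u=B_0'\varepsilon,\qquad v=Q'\varepsilon,\qquad U=\mathcal EB_0,\qquad V=\mathcal EQ. \tag{3}$$
Then $\mathrm Euv'=0$ and $\mathrm Evv'=I_d$. The rows of $U$ and $V$ are denoted by $u_i'$ and $v_i'$.

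The equations $Z'B=I_q$, $Q'\hat\Sigma B=0$ have a unique solution $B$. Both $\hat\Sigma^{-1}Z(Z'\hat\Sigma^{-1}Z)^{-1}$ and $B_0-Q(Q'\hat\Sigma Q)^{-1}Q'\hat\Sigma B_0$ solve them. This gives the familiar covariance-adjusted form
$$\hat\Theta-\Theta=(X'X)^{-1}X'\{I-V(V'M_XV)^{-1}V'M_X\}U=(X'M_VX)^{-1}X'M_VU. \tag{4}$$
The last two expressions agree because each is the coefficient of $X$ in the regression of $U$ on $(X,V)$.

The mean of (4) need not exist (see Example 4.5), but the exceptional designs form a null set. Below, $\Gamma$ denotes a matrix of independent standard normal variables, independent of $\mathcal E$.

**Lemma 2.1.** *If $X=A+\Gamma$ with $A$ fixed, then $\mathrm E(\|\hat\Theta-\Theta\|\mid\mathcal E)\le C\|U\|$, where $C$ does not depend on $A$. In particular, for each $Z$, the estimator has a finite mean for almost every $X$.*

**Proof.** The $j$th row of (4) is $\tilde x_j'U/\|\tilde x_j\|^2$. Here $\tilde x_j$ is the projection of the $j$th column of $X$ onto the orthogonal complement of $V$ and the other columns of $X$. This complement has dimension $n-d-m+1\ge2$. Given $\mathcal E$ and the other columns, $\tilde x_j$ is normal on it with identity covariance, so the conditional mean of $\|\tilde x_j\|^{-1}$ is bounded. The last assertion follows from Fubini's theorem. □

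Let $\mu(v)=\mathrm E(u\mid v)$, and let $G$ be the group of matrices $g$ for which $gv$ has the same law as $v$. Since $\mathrm Evv'=I_d$, it is a closed subgroup of the orthogonal group $\mathrm O(d)$. Consider the condition
$$\int_G\mu(gv)\,dg=0\quad\text{almost surely.} \tag{5}$$
It holds if $\varepsilon$ is symmetric, since then $-I\in G$ and $\mu$ is odd. It also holds if $\mu$ is linear, since $\mathrm Euv'=0$ then forces $\mu=0$. The next lemma merges the two classical arguments.

**Lemma 2.2.** *Under (5), $\hat\Theta$ is unbiased for every $X$ at which it has a finite mean.*

**Proof.** By (4), $\mathrm E(\hat\Theta-\Theta\mid V)=\sum_iw_i(V)\mu(v_i)'$, where the vectors $w_i(V)$ depend on $V$ only through $\mathscr C(V)$. For $g\in G$, the matrix $Vg'$ has the same law and the same column space as $V$. Hence the law of $\sum_iw_i(V)\mu(gv_i)'$ does not depend on $g$. Average over $g$ and apply Fubini's theorem. □

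We now prove the main tool.

**Lemma 2.3.** *Fix $n$, $m$ and $Z$, and suppose that $\hat\Theta$ is unbiased for almost every $X$. Let $1\le\ell\le\min(m,2)$. Then for every $n\times\ell$ matrix $A$,*
$$\mathrm E(A'M_VU\mid A'M_VA)=0. \tag{6}$$

**Proof.** Write $M=M_V$ and $N=n-d\ge m+1$. First let $A$ be $n\times m$, and put $X=A+\Gamma$ and $W=A'MA$. Given $\mathcal E$, the matrix $X'MX$ is noncentral Wishart with $N$ degrees of freedom, identity covariance and noncentrality $W$. By Muirhead [12], Theorem 10.3.7, for $r\ge0$,
$$\mathrm E_\Gamma\det(X'MX)^r=2^{mr}\frac{\Gamma_m(N/2+r)}{\Gamma_m(N/2)}\sum_{k\ge0}\sum_{\kappa\vdash k}\frac{(-r)_\kappa}{(N/2)_\kappa}\frac{C_\kappa(-W/2)}{k!}.$$
Here $\Gamma_m$ is the multivariate gamma function, $\kappa=(k_1,k_2,\dots)$ runs over partitions with at most $m$ parts, $C_\kappa$ is the zonal polynomial, and $(a)_\kappa=\prod_i(a-(i-1)/2)_{k_i}$. The series converges locally uniformly in complex $(r,W)$. Differentiation at $r=0$ gives
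$$\mathrm E_\Gamma\log\det(X'MX)=\text{const}+\sum_{k\ge1}F_k(W),\qquad F_k=\sum_{\kappa\vdash k}c_\kappa C_\kappa. \tag{7}$$
If $\kappa=(k_1,k_2)$ with $k_1\ge1$ and $k_2\ge0$, the derivative of $(-r)_\kappa$ at zero is $-(k_1-1)!\,(-1/2)_{k_2}$. Thus
$$c_\kappa\ne0\quad\text{whenever $\kappa$ has at most two parts.} \tag{8}$$

The gradient of $\log\det(X'MX)$ is $2MX(X'MX)^{-1}$, except on an algebraic set of codimension $N-m+1\ge2$. Almost every line with a given direction avoids that set. By the proof of Lemma 2.1, the norm of the gradient has a Gaussian mean that is bounded in $A$. We may therefore differentiate (7) with respect to $A$ under the expectation. With (4), this yields
$$\mathrm E_\Gamma(\hat\Theta-\Theta)=\sum_{k\ge1}\nabla F_k(W)A'MU,$$
where $\nabla F_k$ is the gradient on the space of symmetric matrices.

The left side has mean zero, by the hypothesis and Lemma 2.1. Since $\|W\|\le\|A\|^2$, we may take expectations term by term. Replacing $A$ by $sA$ and comparing powers of $s$, we find that
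$$\mathrm E\{\nabla F(A'MA)A'MU\}=0\quad\text{for all }A \tag{9}$$
when $F=F_k$. Now set the last $m-\ell$ columns of $A$ equal to zero. Then (9) holds for $n\times\ell$ matrices $A$, with $F=\sum c_\kappa C_\kappa$ summed over the partitions of $k$ with at most $\ell$ parts.

Let $\mathscr P$ be the space of polynomials $F$ on symmetric $\ell\times\ell$ matrices that satisfy (9). Replacing $A$ by $AB$ shows that $\mathscr P$ is invariant under $F(W)\mapsto F(B'WB)$ for nonsingular $B$. Under this action, the homogeneous polynomials of degree $k$ form a direct sum of pairwise inequivalent irreducible subspaces. These are indexed by the partitions $\kappa$ of $k$ with at most $\ell$ parts, and the subspace indexed by $\kappa$ contains $C_\kappa$ (James [6]). An invariant subspace is thus a sum of some of them. By (8), $\mathscr P$ contains all of them, so it contains every polynomial.

Take $F(W)=(\operatorname{tr}BW)^{k+1}$ with $B$ symmetric and nonsingular. Then (9) gives $\mathrm E\{(\operatorname{tr}BW)^kA'MU\}=0$ for all $k\ge0$. These powers span the polynomials in $W$. Since $W$ is bounded, (6) follows. □

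**Lemma 2.4.** *Fix $m$ and $Z$, and suppose that for infinitely many $n$ the estimator is unbiased for almost every $X$. Let $1\le\ell\le\min(m,2)$, let $a_1,\dots,a_k\in\mathbb R^\ell$, and put $T=\sum_{j\le k}v_ja_j'$. Then for every bounded continuous $\chi$,*
$$\mathrm E\Big\{\chi(T'T)\sum_{j\le k}a_ju_j'\Big\}=0. \tag{10}$$

**Proof.** Let $A$ have rows $a_1',\dots,a_k',0,\dots,0$. By (6), $\mathrm E\{\chi(nA'P_VA)(A'U-A'P_VU)\}=0$ for infinitely many $n$. By the strong law of large numbers, almost surely
$$nA'P_VA=T'(V'V/n)^{-1}T\to T'T,\qquad \|P_VU\|^2/n\to0.$$
The second sequence is dominated by the uniformly integrable sequence $\|U\|^2/n$, so its mean tends to zero. The rows of $P_VU$ are identically distributed, and hence $\mathrm E\|A'P_VU\|\to0$. Passing to the limit gives (10). □

## 3. Necessity of symmetry

Replacing $(\varepsilon,Z)$ by $(\Sigma^{-1/2}\varepsilon,\Sigma^{-1/2}Z)$ leaves $\hat\Theta-\Theta$ unchanged. Also, unbiasedness depends on $Z$ only through $L=\mathscr C(Z)$. In the proofs of this section we therefore take $\Sigma=I_p$ and $(Z,Q)$ orthogonal, so that $u=Z'\varepsilon$.

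We first treat a single sample size, under the condition
$$\mathrm E(\|\varepsilon\|^d+\|\varepsilon\|^{-d})<\infty. \tag{11}$$
Since $d<p$, the negative moment is finite whenever the density is bounded near the origin. The proof uses the idea, familiar in integral geometry, that a Radon transform arises as a residue of a transform with a power kernel; see [1, 18].

**Theorem 3.1.** *Assume (11), and fix any $m\ge1$ and $n\ge m+p$. Then $\hat\Theta$ is unbiased for almost every $(X,Z)$ if and only if $\varepsilon$ and $-\varepsilon$ have the same law.*

**Proof.** Sufficiency follows from Lemmas 2.1 and 2.2. We prove necessity in three steps.

*Step 1: separating one observation.* Let $S=\sum_{i\ge2}\varepsilon_i\varepsilon_i'$, and let $\lambda$ be its largest eigenvalue. The matrix $S$ is almost surely positive definite and is independent of $\varepsilon_1$. By (11), $\mathrm E\lambda^{d/2}<\infty$. For $x\in\mathbb R^p$ put
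$$D_L(x)=\{x'Q(Q'SQ)^{-1}Q'x\}^{1/2},\qquad J_L(x)=SQ(Q'SQ)^{-1}Q'x.$$
Then $x-J_L(x)\in L$, and
$$D_L(x)\ge\lambda^{-1/2}\|Q'x\|,\qquad\|J_L(x)\|\le\lambda^{1/2}D_L(x). \tag{12}$$
With $e_1=(1,0,\dots,0)'$, the usual deletion formulas for least squares read
$$e_1'M_Ve_1=\frac1{1+D_L(\varepsilon_1)^2},\qquad ZU'M_Ve_1=\frac{\varepsilon_1-J_L(\varepsilon_1)}{1+D_L(\varepsilon_1)^2}.$$
Apply Lemma 2.3 with $A=e_1$. For almost every $L$ we obtain
$$\mathrm E\big[\{\varepsilon_1-J_L(\varepsilon_1)\}D_L(\varepsilon_1)^{\tau-d}\big]=0, \tag{13}$$
provided that the expectation exists. We take $0<\tau\le1/2$ and let $\tau$ tend to zero.

*Step 2: averaging over $L$.* Fix a unit vector $\theta$. For uniformly distributed $L$ we have $\|Q'\theta\|=\sin\alpha$, where $\alpha\in[0,\pi/2]$ has density $c_0(\sin\alpha)^{d-1}(\cos\alpha)^{q-1}$. We claim that
$$\tau\int D_L(\theta)^{\tau-d}\,dL\le C\lambda^{(d-\tau)/2},\qquad\int\|J_L(\theta)\|D_L(\theta)^{\tau-d}\,dL\le C\lambda^{(d-\tau)/2}, \tag{14}$$
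where $C$ depends only on $p$ and $q$. The first bound follows from (12). The second integrand is at most $\lambda^{1/2}D_L(\theta)^{\tau+1-d}$. If $d\ge2$, the exponent is negative and (12) applies again. If $d=1$, then $D_L(\theta)\le\lambda^{-1/2}|Q'b|^{-1}$, where $b$ is a leading unit eigenvector of $S$, and $\int|Q'b|^{-1/2}dL<\infty$. This proves (14).

A uniform $L$ can be generated as follows. Choose $L_0$ uniformly among the $q$-dimensional subspaces containing $\theta$. Choose a uniform unit vector $w\in L_0^\perp$, and choose $\alpha$ independently. Then rotate $L_0$ through the angle $\alpha$ in the plane of $\theta$ and $w$. The component of $\theta$ orthogonal to $L$ is $\sin\alpha\,(\theta\sin\alpha-w\cos\alpha)$. For fixed $S$, the ratio $D_L(\theta)/\sin\alpha$ therefore extends to a positive continuous function of $(\alpha,L_0,w)$, equal to $D_{L_0}(w)$ at $\alpha=0$.

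The measures $\tau(\sin\alpha)^{\tau-1}(\cos\alpha)^{q-1}d\alpha$ converge weakly to the unit mass at zero. Hence, for every continuous function $\eta$ of $L$,
$$\tau\int\eta(L)D_L(\theta)^{\tau-d}\,dL\to c_0\int_{L\ni\theta}\eta(L)\rho_S(L)\,dL, \tag{15}$$
where $\rho_S(L)$ is the average of $D_L(w)^{-d}$ over unit vectors $w\in L^\perp$. Since $0<\rho_S\le\lambda^{d/2}$, the function $\rho=\mathrm E\rho_S$ is positive and continuous. Define
$$K_\tau(\theta)=\tau\,\mathrm E\int\frac{\eta(L)}{\rho(L)}\{\theta-J_L(\theta)\}D_L(\theta)^{\tau-d}\,dL .$$
This function is odd, and by (14) it is bounded uniformly in $\theta$ and $\tau$. By (14), (15) and dominated convergence,
$$K_\tau(\theta)\to c_0\,\eta^*(\theta)\,\theta,\qquad\text{where }\eta^*(\theta)=\int_{L\ni\theta}\eta(L)\,dL. \tag{16}$$

Write $\varepsilon_1=R\theta_1$ with $R=\|\varepsilon_1\|$. By (11) and (14), the integrand in (13) is integrable jointly in $(\mathcal E,L)$. Multiplying (13) by $\tau\eta/\rho$ and integrating over $L$ gives
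$$\mathrm E\{R^{1-d+\tau}K_\tau(\theta_1)\}=0. \tag{17}$$

*Step 3: recovering the law.* For $j\ge0$, define an odd signed measure on the unit sphere by
$$\nu_j(B)=\frac1{j!}\,\mathrm E\big[R^{1-d}(\log R)^j\{1_B(\theta_1)-1_B(-\theta_1)\}\big].$$
The sum of their total variations is at most $2\mathrm E(R^{-d}+R^{2-d})<\infty$. Equation (17) becomes
$$\sum_{j\ge0}\tau^j\int K_\tau\,d\nu_j=0.$$
Suppose that some $\nu_j$ is nonzero, and take the least such $j$. Divide by $\tau^j$ and let $\tau\to0$. By (16),
$$\int\eta^*(\theta)\,\theta\,d\nu_j(\theta)=0\quad\text{for every continuous }\eta.$$

Take $\eta(L)=\|P_La\|^{2k}$ with $\|a\|=1$, and put $t=a'\theta$. For a uniform $L$ containing $\theta$, the variable $\|P_La\|^2$ is distributed as $t^2+(1-t^2)\beta$. Here $\beta$ has the beta law with parameters $(q-1)/2$ and $d/2$, and $\beta=0$ if $q=1$. Thus $\eta^*$ is a polynomial in $t^2$ of degree $k$, with leading coefficient $\mathrm E(1-\beta)^k>0$. By induction on $k$, the measure $\nu_j$ annihilates every $(a'\theta)^{2k+1}$, and hence every odd polynomial. Being odd, it also annihilates every even polynomial. So $\nu_j=0$, a contradiction.

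All the $\nu_j$ therefore vanish. For each Borel set $B$, the two finite measures
$$\mathrm E\big[R^{1-d}\,1_B(\pm\theta_1)\,1\{\log R\in\cdot\,\}\big]$$
have equal moments, and their moment generating functions are finite on $[-1,1]$. They must coincide. Hence $(R,\theta_1)$ and $(R,-\theta_1)$ have the same law. □

Condition (11) can be dropped if the sample size is allowed to grow.

**Theorem 3.2.** *Suppose that $\varepsilon$ is not symmetric. Then there is a nonempty open set of matrices $Z$ with the following property. For each such $Z$, each $m$ and all sufficiently large $n$, the estimator has a finite mean different from $\Theta$ for a set of $X$ of positive measure.*

**Proof.** Let $\sigma(t)=\mathrm E\sin(t'\varepsilon)$, which is continuously differentiable. For $r>0$, let $I_r(L)$ be the average of $P_L\nabla\sigma(rw)$ over unit vectors $w\in L^\perp$. Then $I_r$ is continuous in $L$. Moreover $I_r(L)=Z\,\mathrm E\{u\chi(\|v\|^2)\}$, where $\chi(\|v\|^2)$ is the average of $\cos(r\omega'v)$ over unit vectors $\omega\in\mathbb R^d$. By Lemma 2.1 and Lemma 2.4 with $\ell=k=1$, it suffices to show that $I_r(L)\ne0$ for some $r$ and $L$.

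Suppose not. Fix a unit vector $z$ and average $z'I_r(L)=0$ over $L\ni z$. This gives
$$\int_{w\perp z}z'\nabla\sigma(rw)\,dw=0. \tag{18}$$
The transform in (18) is injective on odd functions, by a result of Makai, Martini and Ódor [11]. We recall the short argument.

Put $f(\theta)=\sigma(r\theta)$ on the unit sphere, and let $f_t(z)$ be its average over $\{\theta:z'\theta=t\}$. Equation (18) says that $\partial_tf_t(z)=0$ at $t=0$. For a spherical harmonic $H$ of degree $k$, the Funk–Hecke formula gives $\int f_tH=p_k(t)\int fH$. Here $p_k$ is the normalized Gegenbauer polynomial, or the Chebyshev polynomial if $p=2$. For odd $k$ it has a simple zero at the origin, so $\int fH=0$. Since $f$ is odd, it vanishes. As $r$ was arbitrary, the characteristic function of $\varepsilon$ is real, contrary to the hypothesis. □

Replacing $X$ by $XB$ multiplies (4) by $B^{-1}$. The biased designs in Theorem 3.2 can therefore be chosen with $X'X=nI_m$, so that they satisfy the design condition under which [5] proves asymptotic normality.

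## 4. Unbiasedness for a given matrix $Z$

In an experiment, $Z$ is fixed by the observation times and the form of the curve. Lemma 2.2 then weakens symmetry to (5). We first show that no further weakening is possible when $d\le2$.

**Theorem 4.1.** *Let $Z$ be given with $d\le2$, and fix $m\ge d$. The following are equivalent.*

(a) *For infinitely many $n$, the estimator is unbiased for almost every $n\times m$ matrix $X$.*

(b) *Condition (5) holds.*

(c) *The estimator is unbiased for every $X$, of any admissible size, at which it has a finite mean.*

**Proof.** By Lemmas 2.2 and 2.1, (b) implies (c) and (c) implies (a). Assume (a). Let $y$ be a coordinate of $u$, and put
$$\phi(t)=\mathrm Ee^{\mathrm it'v},\qquad\psi(t)=\int_G\mathrm E\{ye^{\mathrm i(gt)'v}\}\,dg.$$
Both functions are $G$-invariant, $\psi$ is continuous, and $\phi$ is continuously differentiable. Also, $\psi(t)$ is a coordinate of $\mathrm E\{e^{\mathrm it'v}\int_G\mu(gv)\,dg\}$. It is thus enough to prove that $\psi=0$.

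Apply Lemma 2.4 with $\ell=d$ and $\chi(T'T)=\int_{\mathrm O(d)}e^{\mathrm i\operatorname{tr}(O'T)}dO$. By polar decomposition, this integral is a continuous function of $T'T$. Use the independence of the rows, replace $O$ by $gO$, and average over $g\in G$. For all $c,a_1,\dots,a_k\in\mathbb R^d$ we obtain
$$\int_{\mathrm O(d)}\sum_{j=1}^k(c'a_j)\psi(Oa_j)\prod_{l\ne j}\phi(Oa_l)\,dO=0. \tag{19}$$
If $G=\mathrm O(d)$, the case $k=1$ gives $\psi=0$. Assume from now on that $G\neq\mathrm O(d)$.

Define maps from $\mathrm O(d)$ to $\mathbb C^k$ by
$$\Phi(O)=\big(\phi(Oa_j)\big)_{j\le k},\qquad\Psi(O)=\big(\mathrm i(c'a_j)\psi(Oa_j)\big)_{j\le k}.$$
Changing $a_j$ to $-a_j$ conjugates the $j$th coordinate of both maps. Applying (19) to lists in which the points $\pm a_j$ are repeated, we find that
$$\int_{\mathrm O(d)}\mathrm DH(\Phi(O))[\Psi(O)]\,dO=0 \tag{20}$$
for every monomial $H$ in $z_1,\bar z_1,\dots,z_k,\bar z_k$. Here $\mathrm DH$ is the real derivative. Polynomials are dense in $C^1$ on compact sets, so (20) holds for every $C^1$ function $H:\mathbb C^k\to\mathbb C$.

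We next choose vectors $a,b,c$, an open neighbourhood $\mathcal N$ of $I$ in $\mathrm O(d)$ and a $C^1$ function $\Lambda:\mathbb C\to\mathbb C$ such that
$$c'a=0,\qquad c'b\ne0,\qquad\phi(Ob)=\Lambda(\phi(Oa))\quad\text{for }O\in G\mathcal N. \tag{21}$$

- If $d=1$, take $a=0$, $c=1$, any $b\ne0$, $\mathcal N=\{1\}$ and $\Lambda$ constant.
- If $d=2$, then $\phi$ is not radial. So there is an $a\neq 0$ for which $\phi(Oa)$ has a nonzero derivative along the rotations at $O=I$. Its real or imaginary part is then a $C^1$ coordinate near $I$. Let $\mathcal N$ be any sufficiently short open arc of rotations about $I$, let $b$ be any vector not parallel to $a$, and let $c\ne0$ be orthogonal to $a$. Expressing $\phi(Ob)$ in this coordinate gives $\Lambda$. The identity in (21) extends from $\mathcal N$ to $G\mathcal N$ by invariance.

Put $a_1=b$ and $a_2=a$. For each $O\notin G$ there is a $t$ with $\phi(Ot)\ne\phi(t)$. The complement of $G\mathcal N$ is compact, so we can choose $a_3,\dots,a_k$ such that $\Phi(O)\ne\Phi(I)$ throughout this complement. Take a smooth $\xi\ge0$ on $\mathbb C^k$ that equals one at $\Phi(I)$ and vanishes near the image of the complement. Let
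$$H(z)=\xi(z)\{z_1-\Lambda(z_2)\}.$$
On $G\mathcal N$ the factor in braces vanishes at $\Phi(O)$, while off $G\mathcal N$ both $\xi$ and its derivative vanish there. The second coordinate of $\Psi$ is zero. Hence (20) reduces to
$$\int_{G\mathcal N}\xi(\Phi(O))\,\psi(Ob)\,dO=0.$$
The weight is nonnegative and has a positive integral. Since $\psi$ is $G$-invariant, it follows that
$$|\psi(b)|\le\sup_{O\in\mathcal N}|\psi(Ob)-\psi(b)|.$$
Shrinking $\mathcal N$ gives $\psi(b)=0$. The admissible $b$ are dense, so $\psi=0$. □

When $d=1$, the group $G$ is $\{1\}$ or $\{1,-1\}$, and we obtain a dichotomy.

**Corollary 4.2.** *Let $Z$ be given with $q=p-1$, and fix $m\geq1$. The estimator is unbiased for almost every $X$ at infinitely many sample sizes if and only if either $\mathrm E(u\mid v)=0$, or $v$ is symmetric and $\mathrm E(u\mid v)$ is an odd function of $v$.*

For $d\ge3$ there is a further source of unbiasedness. The denominator in (4) is $\det(V'M_XV)$, and its reciprocal is a superposition of plane waves in $V$ whose frequency matrices have rank at most two. This is an elementary instance of the fact that certain Riesz measures are carried by matrices of low rank (Faraut and Korányi [4], Chapter VII). We construct a law whose bias can arise only from frequencies of rank $d$.

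**Theorem 4.3.** *Let $Z$ be given with $d\ge3$, and let $\Sigma$ be positive definite. There is a strictly positive Schwartz density for $\varepsilon$, with mean zero and covariance $\Sigma$, such that*

(a) *$G=\{I_d\}$ and $\mathrm E(u\mid v)$ is not almost surely zero, so that (5) fails;*

(b) *$\hat\Theta$ is unbiased for every $m$, every $n\ge m+p$ and every $X$ of full column rank.*

**Proof.** The map (3) is inverted by $\varepsilon=Zu+\Sigma Qv$. Properties (a) and (b) are unaffected by rescaling $v$ or by a nonsingular linear change of $u$. It is therefore enough to construct a centred pair $(u,v)$ with these properties whose covariance is a multiple of $I_p$.

Let $h$ be an even, strictly positive Schwartz density on $\mathbb R$ whose characteristic function vanishes outside $[-1,1]$. To obtain one, square the Fourier transform of a nonzero smooth real even function supported in $[-1/2,1/2]$, normalize, and convolve the result with itself. Write $u^{(i)}$ and $v^{(j)}$ for coordinates. Put $\omega_j=4dj$, $s_j(v)=\sin(\omega_jv^{(j)})$ and $\delta=1/(d+2)$, and define
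$$f(u,v)=\prod_{i=1}^qh(u^{(i)})\prod_{j=1}^dh(v^{(j)})\,\Big\{1+\delta\sum_{j=1}^ds_j(v)+\delta\tanh(u^{(1)})\prod_{j=1}^ds_j(v)\Big\}. \tag{22}$$
The factor in braces lies strictly between $0$ and $2$. Since $\int x^kh(x)\sin(\omega_jx)\,dx=0$ for all $k\ge0$, the function $f$ is a density with the same moments as the product density. In particular, its mean and covariance are as required.

*Proof of (a).* The density of $v$ is $\prod_jh(v^{(j)})\{1+\delta\sum_js_j(v)\}$. With $b=\int x\tanh(x)h(x)\,dx>0$,
$$\mathrm E(u^{(1)}\mid v)=\frac{\delta b\prod_js_j(v)}{1+\delta\sum_js_j(v)}, \tag{23}$$
which is not zero. The other coordinates of $u$ have conditional mean zero.

Let $\phi_0$ be the characteristic function of $\prod_jh(v^{(j)})$, and let $e_1,\dots,e_d$ be the coordinate vectors. The imaginary part of the characteristic function of $v$ is
$$\frac\delta2\sum_j\{\phi_0(t-\omega_je_j)-\phi_0(t+\omega_je_j)\}.$$
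The $2d$ terms have disjoint supports, and $|\phi_0(t)|<1$ for $t\ne0$. The value $\delta/2$ is thus attained exactly at the points $\omega_je_j$. Every $g\in G$ permutes these points. Their lengths are distinct and $g$ is orthogonal, so $g=I_d$.

*Proof of (b).* Fix $X$, and put $h_0(V)=\prod_{i,j}h(V_{ij})$. Let $w(V)$ be any entry of the matrix that multiplies $U$ in (4). Then
$$w(V)=\frac{\Pi(V)}{\det(V'M_XV)}$$
for a polynomial $\Pi$, and $w$ is unchanged when a column of $V$ changes sign.

We first check integrability. Let $\Delta_j$ be the distance from the $j$th column of $V$ to the span of $X$ and the other columns. By (4),
$$|w(V)|\le C\big[1+\|V\|\{\operatorname{tr}(V'M_XV)^{-1}\}^{1/2}\big]\le C\Big(1+\|V\|\sum_j\Delta_j^{-1}\Big).$$
That span has codimension at least $n-m-d+1\ge2$, and $h$ decreases faster than any power. Integrating over the $j$th column first, we obtain
$$\int|w(V)|h_0(V)\,dV<\infty. \tag{24}$$
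Since $f$ is at most twice the product density, $\mathrm E\|\hat\Theta\|<\infty$.

Now integrate out $U$ by (23), and expand the product of the densities of the remaining rows of $V$. Each entry of the bias becomes a finite linear combination of integrals
$$\int w(V)h_0(V)\prod_{(l,j)\in\mathcal I}\sin(\omega_jV_{lj})\,dV. \tag{25}$$
Here the set of positions $\mathcal I$ contains the whole of one row, say row $i$, and at most one position in each other row. We show that every such integral vanishes.

Suppose that some column contains no position of $\mathcal I$ outside row $i$. Changing the sign of that column reverses the sign of the integrand, so (25) is zero.

Otherwise each column $j$ contains a position $(l_j,j)\in\mathcal I$ with $l_j\ne i$, and the rows $l_1,\dots,l_d$ are distinct. Consider the Schwartz function
$$F(V)=\Pi(V)h_0(V)\prod_{(l,j)\in\mathcal I}\sin(\omega_jV_{lj})$$
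and its Fourier transform $\hat F(\Xi)=\int F(V)e^{\mathrm i\operatorname{tr}(\Xi'V)}dV$. Multiplication by $\Pi$ does not enlarge the support of a Fourier transform. So on the support of $\hat F$, the entries of $\Xi$ have modulus at least $4d-1$ at the positions in $\mathcal I$, and at most one elsewhere. Rows $l_1,\dots,l_d$ of such a $\Xi$ form a strictly diagonally dominant matrix. Hence $\Xi$ has rank $d\ge3$, and
$$\hat F(\Xi)=0\quad\text{whenever }\operatorname{rank}\Xi\le2. \tag{26}$$

On the other hand, let $B$ range over $d\times2$ matrices, and let $\Gamma$ be $n\times2$. Then
$$\frac1{\det(V'M_XV)}=(2\pi)^{-d}\int e^{-\|M_XVB\|^2/2}\,dB,\qquad e^{-\|M_XVB\|^2/2}=\mathrm E_\Gamma e^{\mathrm i\operatorname{tr}\{(M_X\Gamma B')'V\}}.$$
The first integrand is positive, so (24) allows us to interchange the integrals over $V$ and $B$. For fixed $B$, the integrability of $F$ allows the interchange with $\mathrm E_\Gamma$. Thus (25) equals
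$$(2\pi)^{-d}\int\mathrm E_\Gamma\hat F(M_X\Gamma B')\,dB.$$
The matrix $M_X\Gamma B'$ has rank at most two, so this is zero by (26). □

*Remark 4.4.* Our necessity results let $X$ vary, and some such assumption is needed. If $n$ is even and $X=(1,\dots,1,-1,\dots,-1)'$ has equally many entries of each sign, then exchanging the two halves of the sample changes the sign of (4). For this design the estimator is unbiased under every error law for which its mean exists. We do not characterize unbiasedness for a general prescribed $X$. For a given $Z$ with $d\ge3$, Theorem 4.3 shows that (5) is not necessary, but we do not determine the full class of laws.

We end by showing that the proviso about a finite mean cannot be removed from Lemma 2.2. The same proviso is needed in Lemma 2.1 of [5], where it is not stated.

*Example 4.5.* Let $p=2$, $q=m=1$, $Z=(1,0)'$ and $X=(1,\dots,1)'$. Let $\varepsilon=(u,v)'$ have independent coordinates, with $u$ standard normal. Let $v$ have density proportional to $1/(t\log^2t)$ on the set where $t=\big||v|-1\big|$ lies in $(0,1/2)$; its scale plays no part in (4). Then $\varepsilon$ is symmetric and has a density and moments of all orders.

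Given $V$, the error (4) is centred normal with variance
$$\frac1n+\frac{\bar v^2}{\sum_i(v_i-\bar v)^2}.$$
For $0<s<1/2$, all the $v_i$ lie within $s$ of $1$ with probability $c^n|\log s|^{-n}$, for a constant $c>0$. On this event the variance is at least $1/(4ns^2)$. Letting $s\to0$, we see that $\mathrm E|\hat\Theta|^r=\infty$ for every $r>0$ and every $n\ge3$. Thus the estimator is asymptotically normal by [5], but it has no mean at any sample size.

## References

[1] Alesker, S., Gourevitch, D. and Sahi, S. On an analytic description of the α-cosine transform on real Grassmannians. arXiv:1409.4882.

[2] Altonji, J.G. and Segal, L.M. (1996). Small-sample bias in GMM estimation of covariance structures. *J. Bus. Econom. Statist.* **14** 353–366.

[3] Andrews, D.W.K. (1986). A note on the unbiasedness of feasible GLS, quasi-maximum likelihood, robust, adaptive, and spectral estimators of the linear model. *Econometrica* **54** 687–698.

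[4] Faraut, J. and Korányi, A. (1994). *Analysis on Symmetric Cones.* Oxford Univ. Press.

[5] Hu, J. and Yan, G. (2008). Asymptotic normality and consistency of a two-stage generalized least squares estimator in the growth curve model. *Bernoulli* **14** 623–636.

[6] James, A.T. (1961). Zonal polynomials of the real positive definite symmetric matrices. *Ann. of Math.* **74** 456–469.

[7] Kackar, R.N. and Harville, D.A. (1981). Unbiasedness of two-stage estimation and prediction procedures for mixed linear models. *Comm. Statist. Theory Methods* **10** 1249–1261.

[8] Kakwani, N.C. (1967). The unbiasedness of Zellner's seemingly unrelated regression equations estimators. *J. Amer. Statist. Assoc.* **62** 141–142.

[9] Khatri, C.G. (1966). A note on a MANOVA model applied to problems in growth curve. *Ann. Inst. Statist. Math.* **18** 75–86.

[10] Lei, L. and Wooldridge, J. What estimators are unbiased for linear models? arXiv:2212.14185.

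[11] Makai, E., Martini, H. and Ódor, T. (2000). Maximal sections and centrally symmetric bodies. *Mathematika* **47** 19–30.

[12] Muirhead, R.J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley.

[13] Nelson, B.L. (1990). Control variate remedies. *Oper. Res.* **38** 974–992.

[14] Newey, W.K. and Smith, R.J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72** 219–255.

[15] Pötscher, B.M. and Preinerstorfer, D. (2024). A comment on: "A modern Gauss–Markov theorem". *Econometrica* **92** 913–924.

[16] Potthoff, R.F. and Roy, S.N. (1964). A generalized multivariate analysis of variance model useful especially for growth curve problems. *Biometrika* **51** 313–326.

[17] Rao, C.R. (1965). The theory of least squares when the parameters are stochastic and its application to the analysis of growth curves. *Biometrika* **52** 447–458.

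[18] Rubin, B. Funk, cosine, and sine transforms on Stiefel and Grassmann manifolds, II. arXiv:1103.1161.
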